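# The Cubic Newton Rate Requires Hessian-Sized Messages in Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one machine, the cubic-regularized Newton method finds an $\epsilon$-second order stationary point in $O(\epsilon^{-3/2})$ steps. Distributed Newton methods try to keep this rate while each worker sends only a vector per round. We prove that on heterogeneous data no method can do so. With two workers, the centralized rate is attainable up to logarithmic factors if and only if messages have $\tilde\Omega(d^2)$ bits, which is the size of a Hessian. For shorter messages in high dimension, the optimal number of rounds is $\tilde\Theta(\sqrt{\epsilon_H}\,\epsilon^{-7/4})$, where $\epsilon_H$ is the Hessian dissimilarity. The lower bound makes no structural assumption on the algorithm: messages are arbitrary bit strings, and each worker may evaluate all derivatives of its loss at $\exp(d^{1/7})$ points. The proof uses an affine isoperimetric inequality to bound how fast two workers can learn a vector common to their subspaces.

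## 1. Introduction

In Federated Learning and other data-parallel systems, the loss is an average of functions stored on different worker machines. The links to the center machine are often the scarcest resource, so we want both few rounds and short messages.

Second order methods are good at the first goal. For a non-convex loss with Lipschitz Hessian, the method of Nesterov and Polyak (2006) avoids saddle points and reduces the gradient norm to $O(R^{-2/3})$ in $R$ steps. They are poor at the second goal, because a Hessian has $d^2$ entries.

Ghosh, Maity, Mazumdar and Ramchandran (2021) proposed a way to get both. Each worker solves the cubic sub-problem with its own Hessian and sends only the compressed solution. They state a gradient bound of order $R^{-2/3}+\epsilon_g$, where $\epsilon_g$ is the gradient dissimilarity. They also remark that one more exchange per iteration removes $\epsilon_g$ while communication stays $O(d)$. A later method with vector messages has no error floor, but its round count carries a factor $\sqrt d$ (Liu et al., 2023). The question behind this line of work is the following.

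> Can workers that know their own Hessians achieve the centralized Newton rate without sending them?

Known lower bounds do not settle this. Bounds for gradient queries do not apply to workers that see Hessians. The usual bounds on rounds confine the iterates to a linear span, which excludes general compression and sketching of Hessians. We show that the answer is no, whatever the messages contain.

### 1.1 Our Contributions

Let $T$ be the iteration complexity of centralized cubic Newton, and let $\kappa$ be the Hessian dissimilarity divided by the target curvature. Suppose that each of $m$ workers sends $B$ bits per round. We prove that every protocol needs
$$\tilde\Omega\Big(T\cdot\min\Big\{\sqrt\kappa,\ \big(d^2/(mB)\big)^{1/4}\Big\}\Big)$$
rounds, even to find a first order stationary point (Theorem 1).

Together with an upper bound (Theorem 2), this gives two conclusions that are tight up to logarithmic factors.

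1. With short messages, the round complexity is $T\sqrt\kappa$. The optimal dimension-free gradient rate is therefore $R^{-4/7}$.
2. For fixed $m$ and large $\kappa$, running in $\tilde O(T)$ rounds requires about one full Hessian of communication *per round*.

One regime remains open. When $\kappa$ is very large and $m$ is fixed, we place the overhead over $T$ between $(d^2/B)^{1/4}$ and $(d^2/B)^{1/3}$, and we do not determine the exponent.

**Preliminaries:** A point $x$ is an $\epsilon$-second order stationary point of $f$ if
$$\|\nabla f(x)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_2\epsilon},$$
where $L_2$ is the Lipschitz constant of the Hessian. Norms are Euclidean or operator norms, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2 Problem Formulation

We minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\mathbb R^d$. Worker $i$ has an oracle that returns the value and all existing derivatives of $f_i$ at any point. The center holds no data.

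**Definition (Protocol).** All machines share a random string. In each round, every worker makes adaptive queries to its oracle, performs arbitrary computation, and sends $B$ bits. The center then broadcasts all messages at no cost. After $R$ rounds, the center outputs a point.

This covers local cubic or proximal solves, local gradient steps, error feedback, and any finite-precision compression of gradients, steps or Hessians.

## 2. Related Work

**Distributed and lazy Newton methods:** Local Hessians serve as preconditioners in DANE (Shamir et al., 2014), and FedNL learns Hessians from compressed updates (Safaryan et al., 2022). For non-convex losses, Liu et al. (2023) use the lazy Hessians of Doikov et al. (2023) to obtain $O(\sqrt d\,\epsilon^{-3/2})$ rounds with vector messages. Adil et al. (2025) trade gradient queries against approximate Hessian queries, and obtain in particular $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$ gradient queries. The exponents in our Theorem 2 are theirs. We include a short proof because we need finite messages and a second order guarantee.

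**Lower bounds for non-convex optimization:** Carmon et al. (2020) proved the $\Omega(\epsilon^{-3/2})$ oracle bound, and we borrow their random directions, smooth gates and clipping. Carmon et al. (2021) placed hard quadratics between non-convex links to slow down gradient methods. The sharp gradient-query exponent $7/4$ is due to Zhou (2026) for deterministic methods and to Zhou, Sugiyama and Suzuki (2026) for randomized ones. Recursively nested paths appear in the fixed-dimension oracle bounds of arXiv:2612.46252. None of these works concerns communication.

**Lower bounds for communication:** Arjevani and Shamir (2015) bound rounds under Hessian similarity for algorithms that satisfy a span condition, and Wang (2026) treats zero-respecting algorithms. Bit lower bounds for convex problems appear in Tsitsiklis and Luo (1987) and Ghadiri et al. (2024). Our round-by-round argument is in the spirit of pointer chasing (Nisan and Wigderson, 1993). It uses a variant of the comparison between internal and external information (Barak et al., 2010).

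## 3. Message Length, Dissimilarity and the Newton Rate

We first describe the algorithm that shows our lower bound is tight. Worker 1 holds a matrix $\tilde H$ within distance $\tau\ge1$ of the current global Hessian $H$. This matrix is either its own Hessian or a global Hessian collected earlier. Worker 1 uses $\tilde H$ as a preconditioner, and all workers supply Hessian-vector products. The search over shifts follows the shift-and-invert idea used by Agarwal et al. (2017). Units are chosen so that $L_2=1$ and $\epsilon=25$.

> **Algorithm 1: Preconditioned distributed Newton method**
>
> Start at $x=0$. Write $H=\nabla^2f(x)$. For $\lambda=\lambda_0,\lambda_0/2,\dots,16$:
>
> 1. Compute $s=-(H+\lambda I)^{-1}\nabla f(x)$. If $\|s\|\ge1$, move to $x+s/\|s\|$ and restart the loop.
> 2. By inverse iteration, find a unit vector $v$ with $v^\top(H+\lambda I)v\le1.1\,\lambda_{\min}(H+\lambda I)$. If $v^\top Hv\le-\lambda/8$, choose its sign so that $\langle\nabla f(x),v\rangle\le0$, move to $x+v$ and restart the loop.
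>
> If the loop ends without a move, output $x+s$.

### 3.1 Theoretical Guarantees

**Assumption 1.** The functions $f_i$ are twice continuously differentiable, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** The Hessian of $f$ is $L_2$-Lipschitz.

**Assumption 3 (Hessian dissimilarity).** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\epsilon_H$ for all $i$ and $x$.

Throughout,
$$T=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad \kappa=\frac{\epsilon_H}{\sqrt{L_2\epsilon}},\qquad \ell=\log(dT).$$

**Theorem 1 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $m\ge2$, $B\ge d$ and $C_0\le T\le\exp(d^{1/7})$, and suppose that*
$$K:=\min\Big\{\sqrt\kappa,\ \frac1\ell\Big(\frac{d^2}{mB}\Big)^{1/4}\Big\}\ge C_0 .$$
*Then there is a distribution over instances satisfying Assumptions 1–3 such that the following holds. Every protocol with $B$-bit messages, at most $\exp(d^{1/7})$ queries per worker and*
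$$R\le TK/C_0$$
*rounds outputs a point with $\|\nabla f\|\le\epsilon$ with probability at most $1/10$.*

*In these instances each $f_i$ is infinitely differentiable and has an $L_2$-Lipschitz Hessian. Moreover, at every point,*
$$\|\nabla^2f_i\|\le K^2\sqrt{L_2\epsilon},\qquad \|\nabla f_i-\nabla f\|\le K^4\epsilon,\qquad \|\nabla f_i\|\le(K^4+C\log^3T)\,\epsilon.$$

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold with $T\ge1$. Suppose that $\|\nabla f_i\|\le\Gamma\epsilon$ and $\|\nabla^2f_i\|\le\Gamma\sqrt{L_2\epsilon}$ for some $\Gamma\ge2$. Put $\bar\ell=\log(dT\Gamma)$ and let $B\ge Cd\bar\ell$. With probability at least $9/10$, Algorithm 1 finds an $\epsilon$-second order stationary point within*
$$C\bar\ell^{\,3}\Big(T+\min\Big\{T\sqrt\kappa,\ \ T\Big(\frac{d^2}B\Big)^{1/3}+\frac{d^2}B\Big\}\Big)\quad\text{rounds.}$$

The hard instances satisfy the hypotheses of Theorem 2 with $\Gamma=d$. The next two corollaries refer to this class, with $T$ and the number of queries restricted as in Theorem 1.

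**Corollary 1 (Short messages).** *If $\kappa\ge C_0^2$ and $Cd\ell\le B\le d^2/(m\kappa^2\ell^4)$, then the optimal number of rounds is, up to a factor $O(\ell^3)$,*
$$T\sqrt\kappa=\frac{\Delta\,L_2^{1/4}\sqrt{\epsilon_H}}{\epsilon^{7/4}}.$$
*This holds for both first and second order stationary points.*

**Corollary 2 (The price of the Newton rate).** *Let $M\ge1$, $\kappa\ge(C_0M)^2$ and $B\ge d$. A protocol that succeeds with probability $1/2$ within $MT$ rounds must have*
$$mB\ge d^2/(C_0M\ell)^4.$$
*Conversely, messages of $\tilde O(d^2)$ bits give $\tilde O(T)$ rounds.*

Indeed, $K=\sqrt\kappa$ in Corollary 1, and a smaller value of $mB$ in Corollary 2 would give $K\ge C_0M$.

**Remark 1 (Comparison with Ghosh et al., 2021).** Fix $m,\Delta,L_2,\epsilon_H$, and let $B\le d^{2-a}$ for some $a>0$. Take $d$ to be a large enough power of $1/\epsilon$. For small $\epsilon$, our instances satisfy all four assumptions of that paper with constants independent of $\epsilon$ and $d$, and they need $\Omega(\epsilon^{-7/4})$ rounds. So the floor-free $R^{-2/3}$ rate suggested in its two-round remark cannot hold with a dimension-free constant, for any algorithm with such messages.

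**Remark 2 (Error floors and Byzantine workers).** Our instances have gradient dissimilarity at most $\epsilon_g:=\epsilon_H^2/L_2$, and $\sqrt\kappa=(\epsilon_g/\epsilon)^{1/4}$. With short messages, the Newton rate can therefore persist only down to an error of order $\epsilon_g$. All workers in Theorem 1 are honest, so the bound also applies to Byzantine-resilient protocols. Theorem 2 assumes honest workers.

### 3.2 The hard sub-problem

The local Hessians penalize the distance to two random subspaces $E,F\subset\mathbb R^N$, one for each half of the workers. The intersection has dimension about $N/k$, where $k\asymp K$. To lower the loss by one unit, the workers must approximately recover a vector $\omega\in E\cap F$ from a hint of $O(N/k)$ bits.

Recovery requires $\Omega(N)$ nats of information about $\omega$. We show that each message adds only $O(N/k)$ nats, provided that at most a small multiple of $N^2/k$ bits have been sent about $E$ and $F$. So each unit of progress costs $\Omega(k)$ rounds.

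The penalties have Hessians of norm about $k^2$. Under Assumption 2 they can be replaced after about $k^2$ units of progress, during which about $k^3mB$ bits are sent. The requirement $k^3mB\lesssim N^2/k$ gives the exponent $1/4$. To chain $T$ such tasks when $T$ may far exceed $d$, we arrange them in a smooth binary counter that reuses $O(\log T)$ blocks of coordinates.

## References

- D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Math. Programming, 2020 and 2021.
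- S. Dann, G. Paouris, P. Pivovarov. Bounding marginal densities via affine isoperimetry. arXiv:1501.02048, 2015.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- A. Ghosh, R. K. Maity, A. Mazumdar, K. Ramchandran. Escaping saddle points in distributed Newton's method with communication efficiency and Byzantine resilience. arXiv:2103.09424, 2021.
- C. Liu, L. Chen, L. Luo, J. C. S. Lui. Communication efficient distributed Newton method with fast convergence rates. arXiv:2305.17945, 2023.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Programming, 2006.
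- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. ICML, 2022.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- R. Wang. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
- *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.* arXiv:2612.46252.

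## 4. Appendix

We collect some standard facts, prove the information bound for the hard sub-problem, and then prove the two theorems.

### 4.1 Some useful facts

**Fact 1 (Concentration and Gaussian matrices).**

- (a) If $u$ is a uniform unit vector in $\mathbb R^n$, $w\ne0$ and $s>0$, then $\Pr(\langle u,w\rangle\ge s\|w\|)\le e^{-ns^2/2}$.
- (b) Except with probability $2e^{-cp}$, the projection of a unit vector on a uniform $p$-dimensional subspace of $\mathbb R^N$ has squared norm $(1\pm0.01)p/N$. The same holds for the event $\chi^2_p=(1\pm0.01)p$.
- (c) Let $G$ be an $a\times b$ standard Gaussian matrix with $a\le b\le N$. Then $\|G\|\le3\sqrt N$ except with probability $e^{-N/2}$. The matrices $(GG^\top)^{-1/2}G$ and $GG^\top$ are independent. For fixed $y\ne0$, the ratio $\|y\|^2/y^\top(GG^\top)^{-1}y$ has law $\chi^2_{b-a+1}$ (Muirhead, 1982).

**Fact 2 (Donsker–Varadhan).** For $Z\ge0$, we have $\mathbb E_P\log Z\le \mathrm{KL}(P\|Q)+\log\mathbb E_QZ$. Consequently, if $Q(\mathcal A)\le e^{-s}$, then $P(\mathcal A)\le(\mathrm{KL}(P\|Q)+\log2)/s$.

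Let $\nu$ and $\nu_E$ be the uniform probability measures on the unit spheres of $\mathbb R^N$ and of a subspace $E$. Let $\mu$ be the uniform probability measure on $n$-dimensional subspaces.

**Lemma 1 (Busemann–Straus, Grinberg).** *For $1\le n<N$ and every Borel subset $\mathcal A$ of the sphere,*
$$\int\nu_E(\mathcal A)^N\,d\mu(E)\le\nu(\mathcal A)^n.$$

This is Theorem 1.2 of Dann et al. (2015), applied to the indicator of $\{sx:x\in\mathcal A,\ 0\le s\le1\}$.

### 4.2 Learning a common vector of two subspaces

Let $N/2<n<N$. In a *planted triple* $(\omega,E,F)$, the vector $\omega$ has law $\nu$. Given $\omega$, the subspaces $E$ and $F$ are independent and uniform among the $n$-dimensional subspaces that contain $\omega$. In particular, $E$ has law $\mu$, and $\omega$ has law $\nu_E$ given $E$.

**Lemma 2.** *Let $W$ be a random variable with at most $e^S$ values, and put $\eta=S/N+\log(1+S)$. Then*
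$$I(\omega;W\mid E)\ge\tfrac nN\,I(\omega;W)-\eta .$$

*Proof.* Put $\theta=n/N$. Let $\varphi_w\le1/\Pr(W=w)$ be the $\nu$-density of $\omega$ given $W=w$, and let $Z_w(E)=\int\varphi_w^\theta\,d\nu_E$. Markov's inequality gives $\nu(\varphi_w^\theta>s)^\theta\le\min\{1,1/s\}$. By the layer-cake formula, Minkowski's inequality and Lemma 1,
$$\|Z_w\|_{L^N(\mu)}\le\int_0^\infty\nu(\varphi_w^\theta>s)^\theta\,ds\le1+\log\frac1{\Pr(W=w)}.$$
Apply Fact 2 first to the law of $\omega$ given $(E,W)$, and then to the law of $E$ given $W$:
$$I(\omega;W\mid E)\ge\theta\, I(\omega;W)-\mathbb E\log Z_W(E),$$
$$\mathbb E\log Z_W(E)\le\frac{I(E;W)}N+\mathbb E\log\|Z_W\|_{L^N(\mu)}.$$
The entropy of $W$ is at most $S$. By Jensen's inequality, the last right-hand side is at most $\eta$. ∎

**Lemma 3.** *Let $W$ be a sequence of messages, sent in a fixed order, that takes at most $e^S$ values. One message, the hint, is a function of $\omega$ with entropy at most $H_0$. Every other message is a function of the earlier messages and of either $E$ or $F$. Suppose that at most $2t$ messages follow the hint, where $t\ge1$. Then, with $\eta$ as in Lemma 2,*
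$$\max\{I(\omega;W\mid E),\,I(\omega;W\mid F)\}\le\frac{2\eta N}{2n-N}+8t(H_0+\eta).$$

*Proof.* For a prefix $W'$ of $W$, write $I=I(\omega;W')$, $I_E=I(\omega;W'\mid E)$ and $I_F=I(\omega;W'\mid F)$. Given $\omega$, each event $\{W'=w\}$ is a product set in $(E,F)$. So $E$ and $F$ are independent given $(\omega,W')$.

Suppose the next message $M$ is computed from $E$. It leaves $I_E$ unchanged. Writing $\mathsf H$ for entropy, it increases $I_F$ by
$$\mathsf H(M\mid W',F)-\mathsf H(M\mid W',F,\omega)\le \mathsf H(M\mid W')-\mathsf H(M\mid W',\omega),$$
and the right side is the increase of $I$. Messages computed from $F$ are symmetric. The hint increases $I$ by its conditional entropy, and increases each of $I_E,I_F$ by no more than that. Hence
$$I_E+I_F\le I\ \text{ before the hint},\qquad I_E+I_F\le I+H_0\ \text{ after it}.\tag{1}$$

Before the hint, (1) and Lemma 2 give $\frac{2n}NI-2\eta\le I$. So just after the hint, $I\le 2\eta N/(2n-N)+H_0$.

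Now take a later message computed from $E$, and let $I^+$ be the new value of $I$. Use Lemma 2 for the longer prefix, then (1), then Lemma 2 for $F$:
$$\tfrac12I^+-\eta\le I_E\le I+H_0-I_F\le\tfrac12I+H_0+\eta .$$
So every later message increases $I$ by at most $2H_0+4\eta$. Sum these increases and use $I_E,I_F\le I+H_0$. ∎

### 4.3 Proof of Theorem 1

We build an instance with third derivatives bounded by an absolute constant and with gradient threshold $0.05$, and rescale at the end. Taking $C_0$ large makes $T$, $K$ and $d$ as large as we need.

#### Step 1: The construction

**Parameters.** For a small absolute constant $c_0\le1$, put
$$k=\lfloor c_0K\rfloor,\qquad J=\lfloor\log_2(c_0T)\rfloor,\qquad N=\Big\lfloor\frac d{4J+2}\Big\rfloor,\qquad \lambda_j=\frac{2^j}{(j+1)^2}.$$
Choose an integer $p\in[N/k,N/k+2]$ with $N+p$ even. Put $n=(N+p)/2$ and $q=10^5p\le N$.

Two absolute constants $\rho$ and $C_2$ will be fixed in Step 3. Let $h_0\ge2$ be the least integer with $\lambda_{h_0}\ge C_2k^2$, and put $h=\min\{h_0,J\}$ and $g=2^h$. The hypotheses of the theorem give
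$$J\le2d^{1/7},\quad m\le d,\quad N\ge cd/\ell,\quad p\ge cd^{3/4},\quad g\le Ck^2\ell^2\le p/2,\quad gk\,mB\le CNp.\tag{2}$$
The last inequality uses $k^4mB\le d^2/\ell^4$.

**The tree.** Take the complete binary tree of height $J$. Leaves have height $0$, and the children of $v$ are $v0$ and $v1$. Nodes of height $h$ are called *epochs*. Each epoch has $g$ leaves below it.

Reserve $2J+1$ disjoint blocks of $N+q$ coordinates of $x\in\mathbb R^d$. One block belongs to the root. At each height $j<J$, all left children share one block and all right children share another. Write $x_v$ for the block of $v$. The losses ignore all remaining coordinates.

**Random data.** Each node $v$ has a *test* vector $u_v$ and a *push* vector $y_v$, both of unit norm. At each internal node, $u_v=y_v$ is uniform and independent of everything else.

Independently for each epoch $e$, draw a uniform orthonormal family $(\omega_v)$ in $\mathbb R^N$, indexed by the leaves of $e$. Then draw independent uniform $n$-dimensional subspaces $E_e$ and $F_e$ that contain the family. Almost surely, $\dim(E_e\cap F_e)=p$.

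Let $\Phi:\mathbb R^N\to\mathbb R^q$ be $\sqrt{N/q}$ times the projection on the first $q$ coordinates. Fix a $0.01$-net of the unit sphere of $\mathbb R^q$ with at most $201^q$ points. For a leaf $v$, let the hint $\hat y_v$ be the net point nearest to $\Phi\omega_v$, and put
$$u_v=(\omega_v,0),\qquad y_v=(0,\hat y_v).$$

**Coordinates.** Fix a smooth function $\pi_0:[0,\infty)\to[0,2]$ with $0\le\pi_0'\le1$ that is the identity on $[0,1]$ and is constant on $[3,\infty)$. The clipping map $\pi_r(x)=r\,\pi_0(\|x\|/r)\,x/\|x\|$ is 1-Lipschitz. For $s\le3$, its $s$-th derivative has norm at most $Cr^{1-s}$.

For $v$ of height $j$, put
$$w_v=\pi_{\rho2^j}(x_v)/\lambda_j,\qquad \sigma_v=\langle w_v,u_v\rangle,\qquad\bar\sigma_v=\langle w_v,y_v\rangle .$$
Then $\|w_v\|\le2\rho(j+1)^2$. Let $\mathcal R\ge0$ be the sum of radial functions of the blocks that has $\mathcal R(0)=0$ and $\nabla_{x_v}\mathcal R=w_v$.

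**The counter.** Fix three smooth non-decreasing functions, each constant outside a bounded interval:

- $\gamma$ equals $0$ on $(-\infty,0.2]$ and $1$ on $[0.3,\infty)$;
- $\psi$ has values in $[0,1]$, vanishes on $(-\infty,0.1]$, and has $\psi'\ge2$ on $[0.2,0.3]$;
- $\chi$ has values in $[0,5]$, and has $\chi'\ge1$ on $[-2,2]$.

Let $D_0=5$ and $D_{j+1}=2D_j+2\lambda_j+5\lambda_{j+1}$, so that $D_j\le10\cdot2^j$. For a leaf, put $V_v=\chi(\bar\sigma_v)$. For $v$ of height $j+1$, write $\gamma_0=\gamma(\sigma_{v0})$ and $\gamma_1=\gamma(\sigma_{v1})$, and define
$$a_0=(1-\gamma_0)(1-\gamma_1),\qquad a_1=\gamma_0(1-\gamma_1),\qquad a_2=\gamma_1,$$
$$V_v=a_0V_{v0}+a_1\big(D_j+V_{v1}\big)+a_2\big(2D_j+\lambda_{j+1}\chi(\bar\sigma_v)\big)+\lambda_j\big(\psi(\sigma_{v0})+\psi(\sigma_{v1})\big).\tag{3}$$
By induction, $0\le V_v\le D_{j+1}$. The three quantities weighted by $a_0,a_1,a_2$ are therefore in increasing order. So their weighted sum is non-decreasing in $\gamma_0$ and in $\gamma_1$.

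**The penalties.** For $(\xi,z)\in\mathbb R^N\times\mathbb R^q$, put
$$Q_E(\xi,z)=k^2\operatorname{dist}(\xi,E)^2+\tfrac k2\|z-\Phi\xi\|^2 .$$
For an epoch $e$, let $P_e^E$ be the sum of $Q_{E_e}\circ\pi_{k^2}$ over the two leaf blocks. Above height $h$, put $P_v^E=a_0P^E_{v0}+a_1P^E_{v1}$. Define $P^F_v$ in the same way, and put $P_v=(P_v^E+P_v^F)/2$. Let $A_e\succeq0$ be the matrix of the quadratic form $Q_{E_e}+Q_{F_e}$. Its norm is at most $3k^2$.

**The losses.** We omit the subscript at the root. The first $\lfloor m/2\rfloor$ workers form the $E$-team and the others form the $F$-team. Their losses are, respectively,
$$\mathcal R-V+\frac{m}{2\lfloor m/2\rfloor}P^E\qquad\text{and}\qquad\mathcal R-V+\frac m{2\lceil m/2\rceil}P^F .$$
Thus $f=\mathcal R-V+P$, and $f(0)-\inf f\le10\cdot2^J$.

#### Step 2: Smoothness

**Lemma 4.** *The function $\mathcal R-V$ has gradient at most $CJ^3$, and second and third derivatives at most $C$. For $r\le3$, the $r$-th derivatives of $P^E$ and $P^F$ are at most $Ck^{6-2r}$.*

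*Proof.* The bounds for $\mathcal R$ follow from those for clipping. Write (3) as $V_v=a_0V_{v0}+a_1V_{v1}+U$. Here $a_0+a_1\le1$, $\|\nabla^sa_i\|\le C\lambda_j^{-s}$ and $\|\nabla^rU\|\le C2^j\lambda_j^{-r}$. Let $M_r(j)$ be the supremum of $\|\nabla^rV_v\|$ over nodes of height $j$. The Leibniz rule gives
$$M_r(j+1)\le M_r(j)+C\sum_{s=1}^r\lambda_j^{-s}M_{r-s}(j)+C2^j\lambda_j^{-r}.$$
Since $M_0(j)\le10\cdot2^j$, we get $M_1(j)\le C(j+1)^3$. The increments of $M_2$ are then summable, and after that so are those of $M_3$.

At an epoch, the bounds for $P^E_e$ follow by scaling. Passing from height $j\ge h$ to $j+1$ multiplies $\max_{r\le3}k^{2r-6}\sup\|\nabla^rP^E_v\|$ by at most $1+Ck^2/\lambda_j$. The product of these factors is bounded, because $\lambda_{h_0}\ge C_2k^2$ and $\lambda_{j+1}\ge\frac98\lambda_j$ for $j\ge2$. The same argument applies to $P^F$. ∎

#### Step 3: Stationary points lie at the end of the counter

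For a leaf $v$ of epoch $e$, put $A_v'=A_e$. For an internal node, put $A'_v=0$. Call $v$ *good* if, for all $w$ and all $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$,
$$\|(A'_v+I)w-\alpha y_v-\beta u_v\|\le0.05\quad\Longrightarrow\quad\langle w,u_v\rangle>0.4.\tag{4}$$
Internal nodes are always good, since there $y_v=u_v$.

**Lemma 5.** *Each leaf is good except with probability $Ce^{-cp}$.*

*Proof.* We drop subscripts and write $A=A_e$. Each use of Fact 1 below fails with probability at most $Ce^{-cp}$.

By Fact 1(b), $\|\Phi\omega\|^2=1\pm0.01$, and hence $\langle\hat y,\Phi\omega\rangle\ge0.98$. Put $\zeta=\Phi^\top\Phi\omega-\|\Phi\omega\|^2\omega$. Then $\zeta\perp\omega$ and $\|\zeta\|^2\le1.01N/q$. Split $\zeta=\zeta_0+\zeta_1$, with $\zeta_0\in E\cap F$ and $\zeta_1\perp E\cap F$.

Given $\omega$, the space $E\cap F\cap\omega^\perp$ is a uniform subspace of $\omega^\perp$. So $\|\zeta_0\|\le\sqrt{2p/N}\,\|\zeta\|\le0.01$.

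To handle $\zeta_1$, condition on the whole orthonormal family. Let $G$ have $N-p$ independent standard Gaussian rows in the orthogonal complement of the family. We may realize $E$ and $F$ as the kernels of the upper and lower halves of $G$. With $O=(GG^\top)^{-1/2}G$, we have $\zeta_1=O^\top O\zeta$. Fact 1(c), with $p-g+1\ge p/2$ degrees of freedom, gives $\|(GG^\top)^{-1/2}O\zeta\|\le2\|\zeta\|/\sqrt p$. Therefore, for every $\xi$,
$$|\langle\xi,\zeta_1\rangle|\le\|G\xi\|\,\frac{2\|\zeta\|}{\sqrt p}\le0.02\,k\sqrt{\operatorname{dist}(\xi,E)^2+\operatorname{dist}(\xi,F)^2}.$$
For $w=(\xi,z)$, we have the identity
$$\langle z,\Phi\omega\rangle-\langle\xi,\omega\rangle=\langle z-\Phi\xi,\Phi\omega\rangle+(\|\Phi\omega\|^2-1)\langle\xi,\omega\rangle+\langle\xi,\zeta_0\rangle+\langle\xi,\zeta_1\rangle.$$
Since $k$ is large, the bounds above yield
$$|\langle z,\Phi\omega\rangle-\langle\xi,\omega\rangle|\le0.05\sqrt{w^\top(A+I)w}\le0.05\,\|(A+I)w\|.\tag{5}$$

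Now assume the left side of (4). Then $\|(A+I)w\|\le\alpha+\beta+0.05$. Taking the inner product with $(\omega,\Phi\omega)\in\ker A$ gives
$$\langle\xi,\omega\rangle+\langle z,\Phi\omega\rangle\ge0.98(\alpha+\beta)-0.08.$$
Combining this with (5), we get $2\langle\xi,\omega\rangle\ge0.93(\alpha+\beta)-0.09>0.8$. ∎

Let $v^*$ be the right child of the root.

**Lemma 6.** *If all nodes are good and $\|\nabla f(x)\|\le0.05$, then $\sigma_{v^*}(x)>0.3$.*

*Proof.* We first show that no clipping is active at $x$. For a block $x_v$ of height $j$,
$$\|\nabla_{x_v}V\|\le C_1(j+1)^2,$$
where $C_1$ does not depend on $\rho$. For the root block this is immediate. Otherwise, (3) gives this bound for the functions at height $j+1$. Higher nodes combine those functions with non-negative weights that do not depend on $x_v$ and have sum at most one. Fix $\rho=C_1+3$.

In a leaf block, $P$ is non-decreasing along rays from the origin. The radial derivative of $f$ then gives $\|w_v\|\le C_1+1$, so $\|x_v\|<\rho\le k^2$. Consequently $P_v(x)\le Ck^2$ for all $v$ of height at least $h$. We can therefore fix $C_2$ so that, at $x$,
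$$|\partial P_v/\partial\sigma_{v'}|\le\lambda_j\qquad\text{for each child }v'\text{ of }v\text{ with height }j\ge h.\tag{6}$$
In any non-leaf block, the gradient of $P$ is then at most $1$. So $\|w_v\|\le C_1(j+1)^2+2<\rho(j+1)^2$, and this block is not clipped either.

Call a node $v$ *selected* if two conditions hold near $x$:

- $V-V_v$ depends only on blocks whose height is at least that of $v$;
- $P=P_{\bar v}$, where $\bar v=v$ if $v$ has height at least $h$, and otherwise $\bar v$ is the epoch above $v$.

The root is selected. We show by induction on height that *every selected internal node $v$ has $\sigma_{v1}>0.3$.*

Let $v'$ be a child of $v$, of height $j$. Since $v$ is selected,
$$\nabla_{x_{v'}}f=(A'_{v'}+I)w_{v'}-\alpha y_{v'}-\beta u_{v'},\qquad\alpha=\frac1{\lambda_j}\frac{\partial V_v}{\partial\bar\sigma_{v'}},\quad\beta=\frac1{\lambda_j}\frac{\partial(V_v-P_{\bar v})}{\partial\sigma_{v'}}.$$
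Here $\alpha\ge0$. The derivative of $P_{\bar v}$ in $\sigma_{v'}$ vanishes unless $j\ge h$ and $\sigma_{v'}\in[0.2,0.3]$. By the monotonicity of (3) and by (6), we always have $\beta\ge0$, and we have $\beta\ge1$ when $\sigma_{v'}\in[0.2,0.3]$. By (4), neither child can have $\sigma_{v'}\in[0.2,0.3]$.

Suppose that $\sigma_{v1}<0.2$. Take $v'=v0$ if $\sigma_{v0}<0.2$, and $v'=v1$ otherwise. The weight of $v'$ in (3) equals one near $x$, so $v'$ is selected. Also $\sigma_{v'}<0.2$.

We now have $\alpha=\chi'(\bar\sigma_{v'})$. This is immediate if $v'$ is a leaf, and follows from the induction hypothesis otherwise. If $\alpha+\beta<1$, then $\|w_{v'}\|\le1.05$, which forces $\alpha\ge1$. Hence $\alpha+\beta\ge1$, and (4) gives $\sigma_{v'}>0.4$. This contradiction completes the induction. ∎

#### Step 4: The leaves must be found in order

Order the nodes in post-order: left subtree, then right subtree, then the node itself. For a leaf $v$, obtain $f_i^{(v)}$ from $f_i$ by replacing $\gamma(\sigma_{v'})$ and $\psi(\sigma_{v'})$ with zero for all $v'\succeq v$. These truncated losses have two properties.

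**(P1)** If $\sigma_{v'}(x)<0.1$ for all $v'\succeq v$, then $f_i=f_i^{(v)}$ near $x$.

**(P2)** The function $f_i^{(v)}$ is determined by the vectors $u_{v'},y_{v'}$ for $v'\prec v$, the hint $\hat y_v$, and the subspaces of worker $i$'s team up to the epoch of $v$.

Property (P1) is immediate. For (P2), follow the path from the root to $v$. The weight $a_2$ vanishes at every ancestor of $v$, and $a_1$ vanishes wherever the path turns left.

Fix the protocol's random string. Add a final round in which worker 1 queries the output. We may assume that workers keep no private memory, since they can repeat their earlier queries. We stop a worker after $\mathcal Q=\lfloor\exp(d^{1/7})\rfloor+1$ queries in a round, which does not affect the true execution.

We simulate the protocol in *stages*, one for each leaf, in order. An *attempt* in stage $v$ runs the next round with the oracles $f_i^{(v)}$. It has one of two outcomes.

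- If some query has $\sigma_v\ge0.1$, we say that $v$ is *hit*. The attempt is discarded and the next stage begins.
- Otherwise the round is *completed* and its messages are recorded.

The simulation ends when $R+1$ rounds are completed or the last leaf is hit. An *accident* is a query in some stage $v$ that has $\sigma_{v'}\ge0.1$ for some $v'\succ v$.

Suppose that $R+1$ rounds are completed with no accident. By (P1), they coincide with the true execution, and the output has $\sigma_{v^*}<0.1$. By Lemma 6, success therefore requires one of three events:

1. some leaf is not good;
2. an accident occurs;
3. the last leaf is hit after at most $R$ completed rounds.

By Lemma 5 and (2), the first event has probability at most $0.01$.

For the second event, note that given $(E_e,F_e)$, the family $(\omega_v)$ is a uniform orthonormal family in $E_e\cap F_e$. Indeed, the joint law is rotation invariant, and the orthogonal group of $E_e\cap F_e$ preserves both subspaces.

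The queries of stage $v$ are determined by all the subspaces and by the vectors of the nodes $\preceq v$. Given these, each later test vector is uniform on the sphere of a space of dimension at least $p/2$ (for a leaf) or at least $N$ (for an internal node). By Fact 1(a) and (2), one query and one later node cause an accident with probability at most
$$e^{-cp}+e^{-cN/J^4}\le e^{-cd^{2/7}}.$$
There are at most $2^J(R+1)m\mathcal Q\cdot2^{J+1}\le e^{Cd^{1/7}}$ such pairs. So the second event has probability at most $0.01$.

#### Step 5: Most leaves cost $\Omega(k)$ rounds

Put $t=\lfloor\delta k\rfloor\ge1$, where $\delta$ is a small absolute constant. For a leaf $v$, let $\mathcal A_v$ be the event that both of the following hold:

- stage $v$ begins after at most $gt$ completed rounds in its epoch;
- $v$ is hit within the first $t$ attempts of that stage.

**Lemma 7.** $\Pr(\mathcal A_v)\le0.01$.

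*Proof.* Let $e$ be the epoch of $v$. Condition on all random data except $\omega_v$, its hint, $E_e$ and $F_e$. By (P2), this fixes the simulation up to the start of $e$. In the orthogonal complement of the other $g-1$ vectors of the family, what remains is a planted triple $(\omega_v,E,F)$. Its parameters are $N'=N-g+1$ and $n'=n-g+1$, so $2n'-N'\ge p/2$.

We define a transcript $W$ between the two teams in three parts.

1. For each attempt in the earlier stages of $e$, each team sends its workers' messages and one bit saying whether it made a hit. We cut off or pad this part to exactly $g(t+1)$ attempts.
2. The hint $\hat y_v$ is announced. Its entropy is at most $H_0=q\log201\le Cp$.
3. The teams run $t$ further rounds with the oracles $f_i^{(v)}$, without testing for hits. If stage $v$ was not reached or the protocol has ended, they send zeros.

The earlier test vectors are fixed by the conditioning. So by (P2), each team's message depends only on its subspace and on earlier messages, and Lemma 3 applies. We may take $S=Cgt\,mB$. By (2), $S\le C\delta Np$, and hence $\eta\le C\delta p$. Lemma 3 gives
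$$\max\{I(\omega_v;W\mid E),\,I(\omega_v;W\mid F)\}\le C\delta N+C\delta kp\le C\delta N .$$

On $\mathcal A_v$, part 3 agrees with the simulation up to and including the first hit. So one of its queries has $\sigma_v\ge0.1$.

The $E$-team makes at most $tm\mathcal Q$ queries in part 3. They are determined by $(E,W)$, and each has $\|w_v\|\le2\rho$. By Fact 1(a), the vectors $\omega$ that they would hit form a set of $\nu_E$-measure at most $tm\mathcal Q\,e^{-2c_1N}\le e^{-c_1N}$, where $c_1$ does not depend on $\delta$. By Fact 2, this team makes a hit with probability at most $(C\delta N+\log2)/(c_1N)$. The same bound holds for the $F$-team. Choosing $\delta$ small proves the lemma. ∎

Call an epoch *short* if its last leaf is hit after at most $gt/2$ completed rounds in that epoch. In a short epoch, at least $g/2$ of the events $\mathcal A_v$ occur. By Markov's inequality, each epoch is short with probability at most $0.02$. By Markov's inequality again, at least half of the epochs are short with probability at most $0.04$.

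Outside this event, hitting the last leaf takes more than $2^Jt/4$ completed rounds. For large $C_0$, we have $2^Jt/4\ge TK/C_0\ge R$. So the third event of Step 4 has probability at most $0.04$, and the protocol succeeds with probability at most $0.06$.

#### Step 6: Rescaling

By Lemma 4, $\|\nabla^3f_i\|\le C_3$ for an absolute constant $C_3$. Replace $f_i(x)$ by $af_i(x/b)$, where $0.05\,a/b=\epsilon$ and $C_3a/b^3=L_2$. Each new local Hessian is $L_2$-Lipschitz, and
$$f(0)-\inf f\le C2^J\frac{\epsilon^{3/2}}{\sqrt{L_2}},\qquad\|\nabla^2f_i\|\le Ck^2\sqrt{L_2\epsilon},$$
$$\|\nabla f_i-\nabla f\|\le Ck^4\epsilon,\qquad\|\nabla f_i\|\le C(k^4+J^3)\epsilon .$$
These constants do not depend on $c_0$. For small $c_0$, we obtain Assumptions 1–3 and the remaining bounds in the theorem. ∎

### 4.4 Proof of Theorem 2

Rescale so that $L_2=1$ and $\epsilon=25$. Then $\Delta=125T$, $\epsilon_H=5\kappa$ and $\|H\|\le5\Gamma$. We may assume that $\kappa\le2\Gamma$. Let $\lambda_0$ be the least power of two that is at least $16\Gamma$.

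**Correctness.** We claim that $H\succeq-\frac\lambda2I$ whenever the value $\lambda$ is tried. This holds for $\lambda_0$. If line 2 makes no move, then
$$\lambda_{\min}(H+\lambda I)\ge\frac{7\lambda}{8\cdot1.1}>0.79\lambda,$$
so $H\succeq-0.21\lambda I$. This proves the claim for $\lambda/2$.

Every move has length one, so the error of the quadratic model is at most $1/6$. In line 1, with $\hat s=s/\|s\|$,
$$\langle\nabla f(x),\hat s\rangle+\tfrac12\hat s^\top H\hat s\le-\hat s^\top(H+\lambda I)\hat s+\tfrac12\hat s^\top H\hat s\le-\tfrac34\lambda .$$
In line 2, the model decreases by at least $\lambda/16\ge1$. So each move lowers $f$ by at least $5/6$, and there are $O(T)$ moves.

At termination, $\lambda=16$ and $\|s\|<1$. Hence
$$\|\nabla f(x+s)\|\le16.5<25,\qquad\nabla^2f(x+s)\succeq-4.4I\succ-5I.$$

**Linear systems.** A product with $H$ takes two rounds: worker 1 sends a vector, and all workers return their local products. The matrix $M=\tilde H+(\lambda+\tau)I$ satisfies
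$$H+\lambda I\preceq M\preceq(1+\tau)(H+\lambda I).$$
The heavy-ball iteration preconditioned by $M$ is a linear recursion with fixed coefficients. In the $M$-norm, $j$ steps multiply errors by at most $C(j+1)(1-c/\sqrt\tau)^j$. The same bound governs the propagation of each rounding error.

All relevant norms and condition numbers are polynomial in $dT\Gamma$. So $O(\sqrt\tau\,\bar\ell)$ rounds, with $O(\bar\ell)$ bits per coordinate, solve a system to any fixed inverse-polynomial relative accuracy.

**Inverse iteration.** A uniform starting vector has overlap at least $e^{-C\bar\ell}$ with a bottom eigenvector of $H$. With probability at least $9/10$, this holds in all $O(T\bar\ell)$ calls. Each iteration shrinks the components with eigenvalue above $1.05\,\lambda_{\min}(H+\lambda I)$ by a factor $1.05$ relative to the bottom component. So $O(\bar\ell)$ iterations suffice for line 2.

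After scaling, the iterated matrix has norm one, so the errors of the solves only add. The inequalities in the correctness proof have constant slack, which absorbs all rounding. Each pass through the loop therefore costs $O(\sqrt\tau\,\bar\ell^{\,3})$ rounds.

**Choice of $\tilde H$.** If worker 1 uses its own Hessian, then $\tau=\max\{1,5\kappa\}$, which gives the first term of the minimum.

Alternatively, all workers send their rounded Hessians at the start and after every $\tau$ moves. Each transmission takes $O(1+d^2\bar\ell/B)$ rounds. Since moves have length at most one, the stored average stays within $\tau$ of $H$. The total number of rounds is
$$O\Big(T\sqrt\tau\,\bar\ell^{\,3}+\big(1+T/\tau\big)\big(1+d^2\bar\ell/B\big)\Big).$$
Taking $\tau=\lceil(d^2/B)^{2/3}\rceil$ gives the second term. ∎
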